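\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\err}{\mathcal E}
\newcommand{\iid}{\mathcal E^{\mathrm{iid}}}
\newcommand{\conv}{\mathop{\ast}}

\title{When Is a Trajectory as Good as an Independent Sample?\\ An Operator Theoretic Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Markov chains whose empirical averages obey every moment bound that holds for independent samples, for all observables, bounded or not, with values in any Banach space. This happens if and only if the transition operator is ergodic, has a hyperbounded power, and has a Hilbert--Schmidt power. We also find the effective sample size up to universal constants. Let $\tau$ be the time that the transition density, with a randomized lag, needs to come within $1/2$ of equilibrium in $L^4(\mu\otimes\mu)$. Then the error after $N$ steps is dominated, for every even convex loss, by a universal multiple of the error of $\lceil N/\tau\rceil$ independent samples, and no time of smaller order has this property. There is no logarithm of $N$ or of the confidence level, and reversibility is not assumed. A Lyapunov criterion verifies the condition for stable nonlinear systems with additive Gaussian noise, including discontinuous ones. Effective rank bounds for the steady state covariance follow from a single trajectory.
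\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Policy evaluation and Markov chain Monte Carlo estimate a stationary expectation from one trajectory. Practitioners reason that $N$ steps are worth $N/\tau$ independent samples, for some mixing time $\tau$. Theory has mostly confirmed this one inequality at a time, with new arguments for matrices, function classes and unbounded rewards. Naeem and Pajic \cite{NP} proposed to read concentration off the transition operator instead. They treated real Lipschitz observables under a transport-entropy inequality and hyperboundedness with a small norm. They left open both covariance estimation and checkable conditions for hyperboundedness. We ask for the operator condition under which the practitioner's rule holds for all observables at once.

\paragraph{Related Literature and Outline of Paper.}
Blocking \cite{Berbee,Yu} couples a thinned trajectory to an independent sample outside an exceptional event. It applies to any observable, but under geometric mixing it needs gaps of order $\log(N/\delta)$ at confidence $1-\delta$. Regeneration \cite{Adamczak,BP} gives independent excursions. The resulting bounds involve sums over excursions in place of the observable, and typically a factor $\log N$. Other methods give sharp results for particular targets: bounded real observables \cite{LP,FJS}, Lipschitz observables of reversible chains \cite{WW}, matrices \cite{GLSS,NSW,VWS}, and bounded multiples of fixed vectors \cite{Rao}. Naor, Rao and Regev \cite{NRR} treat $L^p$-valued observables and ask which Banach spaces admit such bounds under a spectral gap. We answer the complementary question of which chains work for every space. Our conclusion has the form of the subgaussian comparison theorem \cite{vH,ST}, with the independent sample in place of a Gaussian vector. The proof does not use that theorem.

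Section~\ref{sec:op} describes $\tau$ in operator terms. Section~\ref{sec:main} proves the comparison and Section~\ref{sec:conv} its converse. Section~\ref{sec:lyap} treats dynamical systems. The Appendix collects elementary facts on convex order.

\paragraph{Further implications: steady state covariance.}
For $r(x)=xx^{T}$, Kook and Zhang \cite{KZ} obtain sample sizes with polylogarithmic overhead, for reversible chains with a spectral gap whose stationary law satisfies a Poincar\'e inequality. Under our hypothesis, the optimal bound for independent subgaussian data \cite{KL} holds with $N/\tau$ as the sample size (Example~\ref{ex:cov}).

\paragraph{Notations.}
$P$ is a Markov kernel on a standard Borel space $\X$, with invariant probability $\mu$, and $(X_i)_{i\in\mathbb Z}$ is the stationary chain. The variables $Y_j,Y_j'$ are independent with law $\mu$. Put $\mu_2=\mu\otimes\mu$ and $Uf=\mu(f)$. If $Kf(x)=\int k(x,y)f(y)\mu(dy)$, we write
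\[
[K]_s=\|k\|_{L^s(\mu_2)},
\]
and $[K]_s=\infty$ if $K$ has no such kernel. Thus $[K]_2$ is the Hilbert--Schmidt norm. A Markov operator is \emph{ergodic} if its bounded fixed functions are constant, and \emph{hyperbounded} if it maps $L^s(\mu)$ boundedly to $L^t(\mu)$ for some $1<s<t<\infty$. The letter $E$ denotes a real separable Banach space. For integrable $E$-valued variables, $\xi\preceq\xi'$ means that $\E\Phi(\xi)\le\E\Phi(\xi')$ for all continuous convex $\Phi:E\to\mathbb R$.

\subsection{Problem Statement}
The chain may be any closed-loop system $X_{k+1}=F(X_k,\epsilon_k)$ with independent, identically distributed noise. For $r\in L^1(\mu;E)$ consider the two errors
\[
\err_N(r)=\frac1N\sum_{i=1}^N r(X_i)-\mu(r),\qquad
\iid_n(r)=\frac1n\sum_{j=1}^n r(Y_j)-\mu(r).
\]
For which chains, and for how large an $n$, do we have
\begin{equation}\label{eq:C}
\big(\E\|\err_N(r)\|^p\big)^{1/p}\le L\,\big(\E\|\iid_n(r)\|^p\big)^{1/p}
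\qquad\text{for all $E$, all $r$ and all $p\ge1$?}
\end{equation}
The same observable appears on both sides, without weights or truncation. The choice $E=\ell_\infty^d$ gives suprema of empirical processes.

\subsection{Contribution and Main Results}

\begin{definition}
A \emph{lag} is a random integer $\zeta\ge0$ independent of the chain. Put $P_\zeta=\sum_k\Prob(\zeta=k)P^k$. Let $\tau$ be the least integer $m\ge1$ for which some lag satisfies
\[
\E\zeta\le m\qquad\text{and}\qquad [P_\zeta-U]_4\le\tfrac12 .
\]
If there is no such $m$, set $\tau=\infty$.
\end{definition}

In particular, $[P^m-U]_4\le1/2$ implies $\tau\le m$. Random lags let the definition cover periodic chains.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] \emph{Comparison.} Suppose $\tau<\infty$. For every $N\ge1$ and $r\in L^1(\mu;E)$, with $n=\lceil N/\tau\rceil$,
\begin{equation}\label{eq:main}
\err_N(r)\ \preceq\ \frac{2^{11}}{n}\sum_{j=1}^n\big(r(Y_j)-r(Y_j')\big).
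\end{equation}
Hence $\E\Phi(\err_N(r))\le\E\Phi(2^{12}\iid_n(r))$ for every even continuous convex $\Phi$, and \eqref{eq:C} holds with $L=2^{12}$.

\item[(b)] \emph{Optimality.} Let $L\ge1$. Suppose \eqref{eq:C} holds for one pair $(N,n)$ with $n\ge256L^2$, even if only for bounded observables with values in the spaces $\ell^d_\infty$. Then $\tau\le C_LN$, where $C_L$ depends only on $L$.

\item[(c)] \emph{Characterization.} The following are equivalent:
\begin{enumerate}
\item[(i)] for some $L$, \eqref{eq:C} holds with $n=N$ for every $N$;
\item[(ii)] $\tau<\infty$;
\item[(iii)] $P$ is ergodic, some power of $P$ is hyperbounded, and some power of $P$ is Hilbert--Schmidt.
\end{enumerate}
\end{enumerate}
\end{theorem}

Let $t$ be the least integer such that \eqref{eq:C} holds for all $N$ with $L=2^{12}$ and $n=\lceil N/t\rceil$. Parts (a) and (b) give $t\le\tau\le Ct$ with $C$ universal. So the effective sample size is of order $N/\tau$ for each individual chain.

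\section{Hyperboundedness, Hilbert--Schmidt Kernels and the Time $\tau$}\label{sec:op}

\begin{lemma}\label{lem:ker}
Let $A,B,H,K$ be bounded operators on $L^2(\mu)$.
\begin{enumerate}
\item[(a)] $\|K\|_{2\to2}\le[K]_2\le[K]_4$ and $\|K\|_{2\to4}\le[K]_4$.
\item[(b)] If $[H]_4<\infty$, then $HKH$ has a kernel bounded in modulus by $w(x)w(y)$, where $w\ge0$ and $\|w\|_4\le2\|K\|_{2\to2}^{1/2}[H]_4$.
\item[(c)] $[AKB]_4\le\|A\|_{2\to4}\,[K]_2\,\|B^*\|_{2\to4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Cauchy--Schwarz. If $h$ is the kernel of $H$, that of $HKH$ is $\langle h(x,\cdot),Kh(\cdot,y)\rangle$. So (b) holds with $w(x)=\|K\|_{2\to2}^{1/2}(\|h(x,\cdot)\|_2+\|h(\cdot,x)\|_2)$. For (c), the kernel $k_1$ of $AK$ is obtained by applying $A$ in the first variable. By Minkowski's inequality,
\[
\big\|\|k_1\|_{L^2(dy)}\big\|_{L^4(dx)}\le\big\|\|k_1\|_{L^4(dx)}\big\|_{L^2(dy)}\le\|A\|_{2\to4}[K]_2 .
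\]
Now apply $B^*$ in the second variable.
\end{proof}

\begin{proof}[Proof of (ii)$\Leftrightarrow$(iii) in Theorem~\ref{thm:main}(c)]
Suppose $[P_\zeta-U]_4\le1/2$. If $Pf=f$, then $\|f-Uf\|_2\le\frac12\|f-Uf\|_2$, so $P$ is ergodic. Choose $k$ with $\Prob(\zeta=k)>0$. Positivity gives $[P^{k+1}]_4\le[P^k]_4<\infty$, and Lemma~\ref{lem:ker}(a) gives (iii).

Conversely, let $P^a:L^s\to L^t$ be bounded and $[P^b]_2<\infty$. Let $\phi$ be the piecewise linear function through $(0,0)$, $(1/s,1/t)$ and $(1,1)$. By Riesz--Thorin interpolation, $P^a$ maps $L^{1/u}$ to $L^{1/\phi(u)}$. The iterates of $\phi$ tend to $0$ on $(0,1)$, so some power $P^c$ maps $L^{4/3}$ to $L^4$. Then $P^c$ and its adjoint map $L^2$ to $L^4$. By Lemma~\ref{lem:ker}(c), $P^{b+2c}$ has a kernel $q\in L^4(\mu_2)$. For almost every $y$, the mean ergodic theorem gives $J^{-1}\sum_{j<J}P^jq(\cdot,y)\to1$ in $L^4(\mu)$. These averages have norm at most $\|q(\cdot,y)\|_4$, so dominated convergence yields $[J^{-1}\sum_{j<J}P^{j+b+2c}-U]_4\to0$.
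\end{proof}

For sufficiently lazy reversible chains there is a formula for $\tau$.

\begin{theorem}\label{thm:rev}
Let $P$ be reversible on a finite set with at least two points, with eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\dots\ge1/2$. Let $\alpha=\inf_f\langle f,(I-P)f\rangle/\mathrm{Ent}_\mu(f^2)$ be its log-Sobolev constant. Then, up to universal constants,
\[
\tau\asymp\frac1\alpha+t_*,\qquad\text{where}\quad t_*=\max_{k\ge1}\frac{\log(k+1)}{1-\lambda_k}.
\]
\end{theorem}

\begin{proof}
Put $Q_t=e^{t(P-I)}$, which corresponds to a Poisson lag of mean $t$. We use two facts from \cite[Section 3]{DSC}: $\|Q_t\|_{2\to4}\le1$ when $4\alpha t\ge\log3$, and for every $t>0$,
\begin{equation}\label{eq:dsc}
\alpha^{-1}\le4t+\frac{2+4\log\|Q_t\|_{2\to4}}{1-\lambda_1}.
\end{equation}
Since $[Q_{2t_*}-U]_2^2\le\sum_{k\ge1}(k+1)^{-4}<1/4$, Lemma~\ref{lem:ker}(c) gives $\tau\le\lceil 2t_*+(\log 3)/(2\alpha)\rceil$.

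Now let $\zeta$ be a lag that realizes $\tau$. For $\lambda\in[1/2,1]$ we have $e^{-2\tau(1-\lambda)}\le\lambda^\tau\le\E\lambda^\zeta$. So $Q_{2\tau}-U=(P_\zeta-U)K$ for an $L^2$ contraction $K$. This gives $[Q_{2\tau}-U]_2\le1/2$ and $\|Q_{2\tau}\|_{2\to4}\le3/2$. The first bound implies $ke^{-4\tau(1-\lambda_k)}\le1/4$, so $t_*\le4\tau$. The second bound and \eqref{eq:dsc} then give $\alpha^{-1}\le C\tau$.
\end{proof}

\section{Finite $\tau$ Implies Comparison with Independent Samples}\label{sec:main}

The main step concerns a chain whose transition density is close to $1$ on average. The density may still be unbounded, and it may vanish on a set of positive measure.

\begin{proposition}\label{prop:core}
Let $(Z_l)$ be a stationary Markov chain with marginal $\mu$ and transition density $q$ with respect to $\mu$. Suppose $|q(x,y)-1|\le w_0(x)w_0(y)$, where $w_0\ge0$ and $\|w_0\|_4\le2^{-12}$. Then, for all centered $r_1,\dots,r_n\in L^1(\mu;E)$,
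\[
\sum_{l=1}^n r_l(Z_l)\ \preceq\ 16\sum_{l=1}^n\big(r_l(Y_l)-r_l(Y_l')\big).
\]
\end{proposition}

We cut the path into blocks by the splitting method of \cite{AN,Nummelin}. The density of a block is unbounded, so the block cannot be compared directly with independent points. However, if we sort its points by their contribution to the density and keep every second one, integrating out the others leaves a bounded density. Only the top point needs separate treatment. An induction then fits all the pieces into one independent sample.

\begin{proof}
We use the order $\preceq$ on signed measures and the rules (O1)--(O3) of the Appendix. The symbol $\le$ between measures is the usual setwise order, and $|\nu|$ is the mass of a positive measure $\nu$.

\smallskip\noindent\emph{Step 1: symmetrization.}
Let $Z'$ be an independent copy of $Z$. Put $z_l=(Z_l,Z'_l)$ and $g_l(x,x')=r_l(x)-r_l(x')$. By (O3), $\sum r_l(Z_l)\preceq\sum g_l(z_l)$. The chain $(z_l)$ has marginal $\pi=\mu_2$. Its transition density $\tilde q$ satisfies $|\tilde q(z,z')-1|\le w(z)w(z')$, where
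\[
w(x,x')=w_0(x)+w_0(x')+w_0(x)w_0(x'),\qquad \|w\|_{L^4(\pi)}\le\eta:=2^{-10}.
\]
Set $s=(1-w)_+$ and $W=(1+w/\eta)^2$. Then $W\ge1$ and $\pi(W^2)\le16$. Also $\sigma:=\pi(s)\ge1-\eta$, so $\sigma^2\ge1/2$. The remainder $\rho(z,z')=\tilde q(z,z')-s(z)s(z')$ satisfies
\begin{equation}\label{eq:rho}
0\le\rho(z,z')\le w(z)+w(z')+w(z)w(z')\le\eta\sqrt{W(z)W(z')}.
\end{equation}
The lower bound uses $1-ab\ge(1-a)(1-b)$ on $[0,1]^2$.

The swap $(x,x')\mapsto(x',x)$, applied at all times simultaneously, preserves $\pi,\tilde q,s,W$ and changes the sign of each $g_l$. All constructions below are invariant under it. So every measure on $E$ that appears below is symmetric.

\smallskip\noindent\emph{Step 2: blocks.}
Given the path, cut each edge $(l,l+1)$ independently with probability $s(z_l)s(z_{l+1})/\tilde q(z_l,z_{l+1})$. This divides $\{1,\dots,n\}$ into intervals, called blocks. A block starts at a given $i\ge2$ with probability $\sigma^2$. Conditionally on this event, the process from time $i$ on is independent of the past, and $z_i$ has density $s/\sigma$.

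Given that a block starts at $i$, let $\nu_{i,k}$ be the subprobability law of its points on the event that it equals $I=\{i,\dots,i+k-1\}$. Its density with respect to $\pi^{\otimes I}$ is
\[
\frac{s(z_i)}{\sigma}\cdot\prod_{l=i}^{i+k-2}\rho(z_l,z_{l+1})\cdot\sigma s(z_{i+k-1}).
\]
The first factor is omitted if $i=1$, and the last if $n\in I$. In all cases, by \eqref{eq:rho}, the density is at most
\begin{equation}\label{eq:dens}
2\eta^{k-1}\prod_{l\in I}W(z_l).
\end{equation}

\smallskip\noindent\emph{Step 3: sorting.}
Rank the indices of each block by decreasing $W(z_l)$, breaking ties by index. Class 1 consists of the index of rank one. Class 2 consists of the even ranks, and class 3 of the odd ranks from three on.

Fix $c\in\{2,3\}$ and $S\subset I$. On the event that class $c$ equals $S$, each index of $S$ is immediately preceded in the ranking by an index outside $S$. Therefore $\prod_{S}W(z_l)\le\prod_{I\setminus S}W(z_l)$, and \eqref{eq:dens} is at most $2\eta^{k-1}\prod_{I\setminus S}W(z_l)^2$. Integrating out the points outside $S$ gives
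\begin{equation}\label{eq:marg}
\nu_{i,k}\big(\text{class $c$ equals }S,\ (z_l)_{l\in S}\in\cdot\,\big)\le2\eta^{k-1}16^{\,k-|S|}\,\pi^{\otimes S}.
\end{equation}

For class 1 and $l\ge i$, define
$\lambda_{i,l}=\sum_k\nu_{i,k}(\text{class 1 equals }\{l\},\ z_l\in\cdot\,)$.
The variable $z_l$ has law $\pi$, the index $l$ lies in exactly one block, and a block starts at any given $i$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:top}
\sum_{l\ge i}|\lambda_{i,l}|=1,\qquad \sum_{i\le l}\lambda_{i,l}\le2\pi .
\end{equation}

Independently in each block, retain class 1, 2 or 3 with probability $1/16$ each, and otherwise retain nothing. Let $R$ be the sum of $g_l(z_l)$ over the retained indices. Its conditional mean given the path and the cuts is $\frac1{16}\sum g_l(z_l)$, so $\sum g_l(z_l)\preceq16R$.

Let $T_i$ be the law of the part of $R$ with indices at least $i$, given that a block starts at $i$. Put $T_{n+1}=\delta_0$. Let $G_l$ be the image of $\pi$ under $g_l$, and $G_S=\conv_{l\in S}G_l$. It remains to prove $T_1\preceq G_{\{1,\dots,n\}}$.

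\smallskip\noindent\emph{Step 4: reserving part of each independent sample.}
For a finite, swap invariant measure $\lambda\ge0$ under which $g_l$ is integrable, put $\Delta_l(\lambda)=\lambda\circ g_l^{-1}-|\lambda|\delta_0$. This is linear in $\lambda$, and $\Delta_l(\lambda)\succeq0$ by (O2). Note that $\Delta_l(\pi)=G_l-\delta_0$. For $i\le l\le n$ define
\[
\gamma_{i,l}=\lambda_{i,l}+2^{-(l-i+1)}\pi,\qquad
F_{i,l}=\delta_0+\frac18\sum_{j=i}^l\Delta_l(\gamma_{j,l}).
\]
Set $F_{i,l}=\delta_0$ for $i>l$, and $H_i=\conv_{l=1}^nF_{i,l}$. One may think of $\gamma_{i,l}/8$ as the part of sample $l$ reserved for a block that starts at $i$.

By \eqref{eq:top}, $\sum_{j\le l}\gamma_{j,l}\le3\pi$ and $\sum_{l\ge i}|\gamma_{i,l}|\le2$. So the $F_{i,l}$ are probability measures, and
\begin{equation}\label{eq:F}
\delta_0\preceq F_{i+1,l}\preceq F_{i,l}\preceq G_l,\qquad
F_{i,l}\ge\tfrac12\delta_0,\qquad
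F_{i,l}\ge\tfrac1{16}G_l\ \text{ if } i\le l.
\end{equation}
We prove $T_i\preceq H_i$ by downward induction. The case $i=n+1$ is trivial, and the case $i=1$ finishes the proof by \eqref{eq:F}.

Fix $i\le n$. Write $F^{(S)}=\conv_{l\notin S}F_{i+1,l}$ and $F^{(l)}=F^{(\{l\})}$. Telescoping gives
\[
H_i-H_{i+1}=\frac18\sum_{l\ge i}\Delta_l(\gamma_{i,l})*\Big(\conv_{j<l}F_{i+1,j}\Big)*\Big(\conv_{j>l}F_{i,j}\Big).
\]
For $j\ge i$ we have $F_{i,j}\ge F_{i+1,j}-\frac18|\gamma_{i,j}|\delta_0\ge(1-\frac14|\gamma_{i,j}|)F_{i+1,j}$. The product of these scalar factors is at least $1/2$. Thus, by (O1),
\begin{equation}\label{eq:supply}
H_i-H_{i+1}\ \succeq\ \frac1{16}\sum_{l\ge i}\Big(\Delta_l(\lambda_{i,l})+2^{-(l-i+1)}\Delta_l(\pi)\Big)*F^{(l)}.
\end{equation}

\smallskip\noindent\emph{Step 5: the induction step.}
Split according to the length $k$ of the block at $i$, the retained class $c$ (possibly none), and the retained set $S$. Let $M=M_{k,c,S}$ be the subprobability law of $\sum_{l\in S}g_l(z_l)$ on that event. Then $\sum|M|=1$ and $T_i=\sum M*T_{i+k}$. All indices in $S$ are less than $i+k$, so the induction hypothesis and \eqref{eq:F} give
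\[
T_{i+k}\preceq H_{i+k}\preceq F^{(S)}\preceq H_{i+1}.
\]
Consequently
\begin{equation}\label{eq:demand}
T_i-H_{i+1}\ \preceq\ \sum_{k,c,S}\big(M-|M|\delta_0\big)*F^{(S)}.
\end{equation}
Terms with $S=\emptyset$ vanish. Terms with $c=1$ add up to $\frac1{16}\sum_{l\ge i}\Delta_l(\lambda_{i,l})*F^{(l)}$, which is the first part of \eqref{eq:supply}.

Consider a term with $c\in\{2,3\}$ and $S\ne\emptyset$, so that $k\ge2$. By \eqref{eq:marg}, $M\le\kappa G_S$ with $\kappa=\frac2{16}\eta^{k-1}16^{k-|S|}$. Applying (O2) to $\kappa G_S-M$ gives
\[
M-|M|\delta_0\ \preceq\ \kappa(G_S-\delta_0)=\kappa\sum_{l\in S}\Delta_l(\pi)*G_{\{j\in S:\,j>l\}}.
\]
By \eqref{eq:F}, $G_j\le16F_{i+1,j}$ for $j>l$, and $\delta_0\le16F_{i+1,j}$ for all $j$. So $G_{\{j\in S:j>l\}}*F^{(S)}\le16^{|S|-1}F^{(l)}$, and (O1) gives
\[
\big(M-|M|\delta_0\big)*F^{(S)}\ \preceq\ \frac2{16}(16\eta)^{k-1}\sum_{l\in S}\Delta_l(\pi)*F^{(l)}.
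\]
For fixed $k$ and $l$, there are at most $2\cdot2^{k-1}$ pairs $(c,S)$ with $l\in S$, and none unless $k-1\ge l-i$. Since $32\eta=1/32$, the total coefficient of $\Delta_l(\pi)*F^{(l)}$ is at most
\[
\frac4{16}\sum_{j\ge\max(1,\,l-i)}32^{-j}\ \le\ \frac1{16}\,2^{-(l-i+1)}.
\]
This is the coefficient in the second part of \eqref{eq:supply}. Hence $T_i-H_{i+1}\preceq H_i-H_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume $\mu(r)=0$. If $N<\tau$, then $n=1$, and \eqref{eq:main} follows from convexity and (O3). So let $N\ge\tau$. Take a lag $\zeta$ that realizes $\tau$, and put $H=P_\zeta-U$. Let $\zeta'$ be $\tau$ plus the sum of $26$ independent copies of $\zeta$. Then $\zeta'\ge\tau$, its mean $m$ is at most $27\tau$, and
\[
P_{\zeta'}-U=H(P^\tau H^{24})H .
\]
By Lemma~\ref{lem:ker}(a,b), $P_{\zeta'}$ satisfies the hypothesis of Proposition~\ref{prop:core}.

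Let $1\le t_1<t_2<\cdots$ be a renewal process, independent of the chain, with gaps distributed as $\zeta'$ and with $\Prob(t_1=i)=\Prob(\zeta'\ge i)/m$. It visits each positive integer with probability $1/m$. The number $J$ of visits to $\{1,\dots,N\}$ is at most $n$. The sequence $Z_j=X_{t_j}$ is a stationary chain with operator $P_{\zeta'}$, and
\[
\err_N(r)=\E\Big[\frac mN\sum_{j\le J}r(Z_j)\ \Big|\ X\Big].
\]
Both sides of \eqref{eq:main} are centered. After subtracting a supporting affine function at $0$, it is therefore enough to consider convex $\Phi\ge0$ with $\Phi(0)=0$. For these, $2\Phi(v)\le\Phi(2v)$. Put $S_k=\sum_{j\le k}(r(Y_j)-r(Y_j'))$. Apply Proposition~\ref{prop:core} in $E^n$, with $r_l$ equal to $r$ in coordinate $l$ and zero elsewhere. Together with L\'evy's inequality (O4), it gives
\begin{align*}
\E\Phi(\err_N(r))&\le\E\max_{k\le n}\Phi\Big(\frac mN\sum_{j\le k}r(Z_j)\Big)
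\le\E\max_{k\le n}\Phi\Big(\frac{16m}NS_k\Big)\\
&\le2\,\E\Phi\Big(\frac{16m}NS_n\Big)\le\E\Phi\Big(\frac{32m}NS_n\Big).
\end{align*}
Since $n\le2N/\tau$, we have $32m/N\le1728/n\le 2^{11}/n$. This proves \eqref{eq:main}. For even $\Phi$, use $\Phi(u-v)\le\frac12\Phi(2u)+\frac12\Phi(2v)$.
\end{proof}

\begin{corollary}\label{cor:tail}
Let $\tau<\infty$ and $n=\lceil N/\tau\rceil$. Suppose $\psi\ge0$ is nondecreasing and $\Prob(\|\iid_n(r)\|>\psi(u))\le e^{-u}$ for all $u>0$. Put $\bar\psi(u)=\int_0^\infty\psi(u+v)e^{-v}dv$, which is at most $\psi(u+1)$ if $\psi$ is concave. Then
\[
\Prob\big(\|\err_N(r)\|>2^{12}\bar\psi(u)\big)\le e^{-u}\qquad(u>0).
\]
If instead $X_0\sim\beta\ll\mu$, the probability is at most $\|d\beta/d\mu\|_2\,e^{-u/2}$.
\end{corollary}

\begin{proof}
The variable $\|\iid_n(r)\|$ is stochastically smaller than $\psi(\xi)$, where $\xi$ is standard exponential. Theorem~\ref{thm:main}(a) therefore gives
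\[
\E\big(2^{-12}\|\err_N(r)\|-\psi(u)\big)_+\le\E\big(\psi(\xi)-\psi(u)\big)_+=e^{-u}\big(\bar\psi(u)-\psi(u)\big).
\]
Apply Markov's inequality. The last claim follows by Cauchy--Schwarz.
\end{proof}

\begin{example}[Steady state covariance]\label{ex:cov}
Let $\mu$ be centered on $\mathbb R^d$, with covariance $\Sigma\ne0$ and effective rank $\mathbf r=\operatorname{tr}\Sigma/\|\Sigma\|$. Suppose $\|\langle v,Y_1\rangle\|_{\psi_2}\le K\|\langle v,Y_1\rangle\|_2$ for all $v$. Koltchinskii and Lounici \cite{KL} prove the hypothesis of Corollary~\ref{cor:tail} for $r(x)=xx^T$ in operator norm, with $\psi(u)=C_K\|\Sigma\|\big(\sqrt{(\mathbf r+u)/n}+(\mathbf r+u)/n\big)$. Hence, with probability at least $1-e^{-u}$,
\[
\Big\|\frac1N\sum_{i=1}^NX_iX_i^T-\Sigma\Big\|\le C'_K\|\Sigma\|\Big(\sqrt{\frac{\tau(\mathbf r+u)}N}+\frac{\tau(\mathbf r+u)}N\Big).
\]
Matrix Bernstein bounds, Bennett's inequality, and Talagrand's upper tail bound for empirical processes transfer in the same way. In the last case the complexity term is the ordinary Rademacher average of $n$ independent points.
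\end{example}

\section{Comparison with Independent Samples Implies Finite $\tau$}\label{sec:conv}

\begin{lemma}\label{lem:tail}
Let $\nu$ be a probability measure on $\X^2$. Suppose $\nu(A)\le aM\mu_2(A)+cM^{-4}$ for all measurable $A$ and all $M\ge M_0$. Then $\nu$ has a density $q$ with respect to $\mu_2$, and $\|q\|_4$ is bounded in terms of $a,c,M_0$.
\end{lemma}

\begin{proof}
Letting $M\to\infty$ shows $\nu\ll\mu_2$. For $A=\{q>2aM\}$ we have $aM\mu_2(A)\le\nu(A)/2$, so $\nu(q>2aM)\le2cM^{-4}$. This bounds $\int q^3d\nu=\|q\|_4^4$.
\end{proof}

The idea of the converse is as follows. If the two ends of a path are strongly dependent, then many points between them are pairwise related in a way that is rare for independent points. A finite class of sets detects this.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Averages of independent copies decrease in convex order, so we may take $n=\lceil256L^2\rceil$. Let $\zeta$ be a uniform lag on $\{N+1,\dots,2N\}$, and let $\nu$ be the law of $(X_0,X_\zeta)$.

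\smallskip\noindent\emph{Step 1: a last exit decomposition.}
The measure $\Gamma(dx,dy)=N^{-1}\sum_{k=0}^{2N-1}\mu(dx)P^k(x,dy)$ has mass $2$. Fix $M>0$, and let $B$ be the positive set in a Hahn decomposition of $\Gamma-M\mu_2$. Then $\mu_2(B)\le2/M$. Put $D_x=\{y:(x,y)\notin B\}$. Since the $\sigma$-algebra is countably generated, for almost every $x$ we have
\begin{equation}\label{eq:hahn}
\frac1N\sum_{k=0}^{2N-1}P^k(x,\cdot)\le M\mu\quad\text{on }D_x .
\end{equation}
Fix such an $x$ and a measurable set $C$. Let $e(y)=\sum_{l\ge0}\Prob_y(X_1,\dots,X_l\notin D_x,\ X_l\in C)$. Decomposing at the last visit to $D_x$ and using \eqref{eq:hahn}, we obtain
\begin{equation}\label{eq:exit}
\frac1N\sum_{v=0}^{2N-1}\Prob_x\big(X_v\in C,\ X_j\in D_x\text{ for some }0\le j\le v\big)\le M\int_{D_x}e\,d\mu\le M\mu(C).
\end{equation}
For the last inequality, stationarity identifies the integral with the sum over $l\ge0$ of the probabilities of the disjoint events $\{X_{-l}\in D_x;\ X_{-l+1},\dots,X_0\notin D_x;\ X_0\in C\}$.

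Call $i\in\{1,\dots,N\}$ \emph{trapped} if $(X_i,X_j)\in B$ for all $j$ with $i\le j\le N$. Let $A\subset\X^2$ be measurable. Condition on $X_0,\dots,X_i$, and apply \eqref{eq:exit} with $x=X_i$ and $C=\{y:(X_0,y)\in A\}$. This gives
\[
\Prob\big((X_0,X_\zeta)\in A,\ i\text{ is not trapped}\big)\le M\mu_2(A).
\]
Let $\Omega$ be the event that at least $N/2$ indices are trapped. Averaging over $i$ yields
\begin{equation}\label{eq:split}
\nu(A)\le2M\mu_2(A)+\Prob(\Omega).
\end{equation}

\smallskip\noindent\emph{Step 2: trapping is rare.}
Identify $\X$ with a Borel subset of $[0,1)$. By outer regularity, there is a relatively open $O\subset\X^2$ that contains $B$ and its transpose and has $\mu_2(O)\le5/M$. Put
\[
a=(4L)^{-2},\qquad\delta=n^{16}(5/M)^8 .
\]
Take $M\ge M_0(L)$, so that $\sqrt{5/M}\le a$ and $\delta\le a$. Partition $\X$ by dyadic intervals of length $2^{-j}$. Let $\mathcal F_j$ be the finite family of unions $F$ of cells such that $F\times F\subset O$, including the empty set. Each such $F$ has $\mu(F)\le a$. Consider the observable $r_j=(\mathbf 1_F)_{F\in\mathcal F_j}$ with the supremum norm.

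The finite set $K=\{X_i:i\text{ trapped}\}$ satisfies $K\times K\subset O$. As $O$ is open, $K$ is contained in a member of $\mathcal F_j$ for all large $j$. So on $\Omega$,
\[
\liminf_j\|\err_N(r_j)\|\ge\tfrac12-a\ge\tfrac14 .
\]
On the other hand, $\|\iid_n(r_j)\|\le1$ always. If this norm exceeds $a$, then some $F\in\mathcal F_j$ contains $Y_l$ for more than $an\ge16$ indices $l$. There are then eight disjoint pairs of indices $(l,l')$ with $(Y_l,Y_{l'})\in O$. By independence and a union bound, this has probability at most $\delta$. Fatou's lemma and \eqref{eq:C} now give
\[
4^{-p}\,\Prob(\Omega)\le L^p(a^p+\delta)\qquad(p\ge1).
\]
Choose $p$ with $a^p=\delta$. Then $(4L)^p=\delta^{-1/2}$, so $\Prob(\Omega)\le2\sqrt\delta=2n^8(5/M)^4$. By \eqref{eq:split} and Lemma~\ref{lem:tail}, $[P_\zeta-U]_4\le C$ for a constant $C$ that depends only on $L$.

\smallskip\noindent\emph{Step 3: contraction.}
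For bounded real $f$, $(P_\zeta-U)f(X_0)$ is the conditional mean of $N^{-1}\sum_{k=N+1}^{2N}f(X_k)-\mu(f)$ given $X_0$. So \eqref{eq:C} with $p=2$ gives $\|P_\zeta-U\|_{2\to2}\le L/\sqrt n\le1/2$. By Lemma~\ref{lem:ker}(b),
\[
[P_\zeta^{k+2}-U]_4\le4C^22^{-k}.
\]
This is at most $1/2$ for some $k=k(L)$, and then $\tau\le2(k+2)N$.
\end{proof}

\begin{proof}[Proof of (i)$\Leftrightarrow$(ii) in Theorem~\ref{thm:main}(c)]
Part (b) gives (i)$\Rightarrow$(ii). Adding independent centered terms increases a sum in convex order, so $\iid_n(r)\preceq\frac Nn\iid_N(r)$ for $n\le N$. Thus part (a) gives (i) with $L=2^{12}\tau$.
\end{proof}

\section{Exponential Lyapunov Functions Imply Hyperboundedness}\label{sec:lyap}

The next result gives checkable conditions for hyperboundedness, as requested in \cite{NP}, for a power of $P$. A power is all that Theorem~\ref{thm:main} needs. The drift condition is of the Donsker--Varadhan type studied in \cite{KM}.

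\begin{theorem}\label{thm:lyap}
Let $P(x,dy)=p(x,y)\mu(dy)$. Suppose that, for a measurable $V:\X\to[0,\infty)$ and constants $\delta\in(0,1)$ and $b,K>0$,
\[
Pe^V\le e^{(1-\delta)V+b},\qquad p(x,y)\le e^{K(1+V(x)+V(y))}.
\]
Then $[P^m]_4<\infty$ for every $m\ge8K/\delta$. In particular, $P^m$ is Hilbert--Schmidt and maps $L^2$ to $L^4$. If $P$ is ergodic, then $\tau<\infty$.
\end{theorem}

\begin{proof}
The drift condition implies $Pe^V\le\frac12e^V+C$ for some $C$. By invariance, $\mu(e^V\wedge R)\le\mu((2^{-k}e^V+2C)\wedge R)$. Letting $k$ and then $R$ tend to infinity gives $\mu(e^V)<\infty$. The process $\exp(V(X_j)+\delta\sum_{0\le i<j}V(X_i)-jb)$ is a supermartingale, so $\E\exp(\delta\sum_{j=0}^mV(X_j))<\infty$.

Let $G=\min_{1\le j\le m}p(X_{j-1},X_j)$. Then $G^m\le\exp(Km+2K\sum_{j=0}^mV(X_j))$. Since $8K/m\le\delta$, it follows that $\E G^4<\infty$. On the event $\{p(X_{j-1},X_j)\le M\}$, bound that factor of the path density by $M$. The remaining factors describe two independent stationary paths. Summing over $j$ gives
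\[
\Prob((X_0,X_m)\in A)\le mM\mu_2(A)+M^{-4}\E G^4 .
\]
Now apply Lemma~\ref{lem:tail}, Lemma~\ref{lem:ker}(a) and Theorem~\ref{thm:main}(c).
\end{proof}

\begin{example}[Stable nonlinear systems]
Consider
\begin{equation}\label{eq:sys}
X_{k+1}=F(X_k)+\epsilon_k,\qquad\epsilon_k\sim\mathcal N(0,I_d)\text{ independent}.
\end{equation}
Assume only that $F$ is Borel and $|F(x)|_*\le a|x|_*+b$ for some norm $|\cdot|_*$ and some $a<1$. This allows switching and quantized feedback. An invariant law $\mu$ exists by the usual drift criterion \cite{MT}, and it is ergodic because the transition density is positive. We have $|F(x)+\epsilon|_*^2\le a'|x|_*^2+C(1+|\epsilon|^2)$ for some $a'<1$. So $V=c|x|_*^2$ satisfies the drift condition for small $c>0$. The Lebesgue density of $\mu$ is
\[
(2\pi)^{-d/2}\int e^{-|y-F(x)|^2/2}\mu(dx)\ \ge\ c'e^{-|y|^2},
\]
so $p(x,y)\le C'e^{|y|^2}$. Hence $\tau<\infty$ for every such system.
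\end{example}

For contractions the bound is explicit.

\begin{theorem}\label{thm:contr}
If $F$ in \eqref{eq:sys} is $a$-Lipschitz in the Euclidean norm, with $0<a<1$, then
\[
\tau\le\frac{9+\log d}{1-a}.
\]
For $F(x)=ax$ we also have $\tau\ge\log(4d)/(2\log(1/a))$.
\end{theorem}

\begin{proof}
Let $m=\lceil\log(408d)/(2(1-a))\rceil$, so that $a^{2m}\le1/(408d)$ and $m(1-a^2)\ge1$. We use coupling by change of measure, as in \cite{ATW,AC}. Run two copies $X,X'$ from $x,x'$ with the same noise. At step $m+k$, for $0\le k<m$, add the control $u_k=(F(X'_{m+k})-F(X_{m+k}))/(m-k)$ to the first copy. By induction,
\[
|X_{m+k}-X'_{m+k}|\le\frac{m-k}m\,a^m|x-x'|\qquad(0\le k\le m).
\]
So the copies meet at time $2m$, and $\sum|u_k|^2\le a^{2m}|x-x'|^2/m$. Reweighting by $D=\exp(-\sum\langle u_k,\epsilon_{m+k}\rangle-\frac12\sum|u_k|^2)$ gives the first copy the law of the uncontrolled chain. Hence the density of $P^{2m}(x,\cdot)$ with respect to $P^{2m}(x',\cdot)$ is $\E[D\mid X'_{2m}]$. Moreover $\E D^4\le e^{s|x-x'|^2}$, where $s=6a^{2m}/m$. Write $\mu=\int P^{2m}(x',\cdot)\mu(dx')$ and use the convexity of $t\mapsto t^{-3}$. This gives
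\[
[P^{2m}]_4^4\le\E e^{s|Y_1-Y_1'|^2}.
\]

The state at any time is a $(1-a^2)^{-1/2}$-Lipschitz function of the noise sequence. Gaussian concentration thus gives $\E e^{\langle v,Y_1-Y_1'\rangle}\le e^{|v|^2/(1-a^2)}$ (compare \cite{DGW}). Averaging over $v\sim\mathcal N(0,2sI_d)$ yields
\[
[P^{2m}]_4^4\le\Big(1-\frac{4s}{1-a^2}\Big)^{-d/2}\le\Big(1-\frac1{17d}\Big)^{-d/2}\le\frac{17}{16}.
\]
Since $(1+h)^4\ge1+4h+h^4$ for $h\ge-1$, we get $[P^{2m}-U]_4^4\le1/16$. Hence $\tau\le2m\le(9+\log d)/(1-a)$.

For $F(x)=ax$, let $\zeta$ realize $\tau$. The $d$ coordinates are orthogonal eigenfunctions of $P_\zeta-U$ with eigenvalue $\E a^\zeta\ge a^\tau$. So $da^{2\tau}\le[P_\zeta-U]_2^2\le1/4$.
\end{proof}

\begin{remark}
For $F(x)=ax$, neither the hypercontractive bound \cite{Nelson} nor the transport-entropy constant depends on $d$, yet $\tau$ grows like $\log d$. By Theorem~\ref{thm:main}(b), the hypotheses of \cite{NP} alone therefore cannot give \eqref{eq:C} with a dimension-free effective sample size. Fast mixing in total variation does not suffice either. On a nonatomic space, $P=(I+U)/2$ is uniformly ergodic but has no Hilbert--Schmidt power.
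\end{remark}

\section{Conclusion and Future Work}
A trajectory inherits all moment bounds of an independent sample exactly when its transition operator is ergodic and has hyperbounded and Hilbert--Schmidt powers. The effective sample size is then of order $N/\tau$. The time $\tau$ accounts for the hardest observable, so a direct argument can do better for a particular one. For instance, a spectral gap already controls the variance of a real observable. We have not optimized the constant $2^{12}$. We leave open whether the symmetrization in \eqref{eq:main} can be removed for losses that are not even, and whether Markov random fields admit a similar characterization.

\section{Appendix}

\paragraph{Convex order.}
For finite signed measures on $E$ with finite first moment, write $\alpha\preceq\beta$ if $\int\Phi\,d\alpha\le\int\Phi\,d\beta$ for all Lipschitz convex $\Phi$. For probability laws this agrees with the definition in the Introduction. Indeed, a continuous convex $\Phi$ is the increasing limit, as $k\to\infty$, of the Lipschitz convex functions $\inf_v(\Phi(v)+k\|\cdot-v\|)$. We use four standard facts.

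\begin{enumerate}
\item[(O1)] The order is preserved by addition and by convolution with a positive measure, since translates of convex functions are convex. In particular, $\alpha\succeq0$ and $\nu\le\nu'$ imply $\alpha*\nu\preceq\alpha*\nu'$.

\item[(O2)] A symmetric positive measure $\nu$ satisfies $\nu\succeq|\nu|\delta_0$, since $\Phi(v)+\Phi(-v)\ge2\Phi(0)$.

\item[(O3)] By Jensen's inequality, $\E[\xi\mid\mathcal G]\preceq\xi$. Likewise $a\xi\preceq b\xi$ if $\xi$ is centered and $0\le a\le b$.

\item[(O4)] (L\'evy's inequality.) If $S_k$ has independent symmetric increments and $\Phi\ge0$ is convex, then $\E\max_{k\le n}\Phi(S_k)\le2\E\Phi(S_n)$. To see this, let $k$ be the first index with $\Phi(S_k)>t$. One of the two values $\Phi(S_k\pm(S_n-S_k))$ exceeds $t$, and they have the same conditional law. So $\Prob(\max_k\Phi(S_k)>t)\le2\Prob(\Phi(S_n)>t)$.
\end{enumerate}

\end{document}
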